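# Sample Compression for Real-Valued Learners Requires Superpolynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the size of uniformly approximate sample compression is not polynomial in the fat-shattering dimension, whatever constant ratio is allowed between the accuracy and the scale. For every $t>0$ and all large $d$, we construct a finite class of $[0,1]$-valued functions with $t$-fat-shattering dimension at most $d$ for which every scheme of error below $1/2$ has size $d^{\Omega(\sqrt{\log d})}$. The compression and reconstruction maps are unrestricted. Hence the dual dimension in the bound of Hanneke, Kontorovich and Sadigurschi (2019) cannot be replaced by any polynomial in the primal one. Since binary classes are now known to have schemes of near-quadratic size, this separates regression from classification. One step of the proof is a general method for turning Borel classes on profinite spaces into finite classes of small fat-shattering dimension.

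## 1 Introduction

A sample compression scheme keeps a few examples from a labeled sample and recovers all the labels from them. Littlestone and Warmuth (1986) asked whether every learnable binary class has such a scheme of bounded size. Moran and Yehudayoff (2016) gave one of size $\tilde O(dd^*)$, where $d$ is the VC-dimension and $d^*\le 2^{d+1}$ is the dual VC-dimension.

Hanneke, Kontorovich and Sadigurschi (2019) carried this result over to regression. Their scheme recovers every label to within $\varepsilon$ and has size $\tilde O(d(c\varepsilon)\,d^*(c\varepsilon))$. Here $d(\cdot)$ and $d^*(\cdot)$ are the primal and dual fat-shattering dimensions, and $c$ is a universal constant. In both settings the dual dimension can make the bound exponentially larger than the sample complexity of learning.

For classification this gap has been reduced to a polynomial: Cai et al. (2026) gave a scheme of size $O(d^2\log^2 d)$. The regression theorem closely parallels the binary one, so one might expect a bound polynomial in $d(c\varepsilon)$ and $1/\varepsilon$ once $c$ is small enough. We prove that no constant $c$ suffices.

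**Our contribution.** A lower bound for every $c$ needs functions that pass gradually from $0$ to $1$ and have small dimension at every height in between. Our construction has two parts.

- (a) We glue samples together so that any $k$ examples of one sample are shared by many samples that conflict with it. Counting then rules out compression to $k$ examples. The count survives in a tower of finite covers, and the limit of this tower is tree-like.
- (b) We extend the labels of each sample to the whole limit by running a randomized process along paths. At any point of a path, the past of the process has a short approximate summary. This bounds the Rademacher averages. A separation argument returns the bound to a finite stage of the tower.

## 2 Definitions and notation

Let $[n]=\{1,\dots,n\}$. A class $\mathcal F\subset[0,1]^{\mathcal X}$ *$t$-shatters* $x_1,\dots,x_n$ if there are $r_1,\dots,r_n$ such that, for every $\xi\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $\xi_i(f(x_i)-r_i)\ge t$ for all $i$. The largest such $n$ is $d(t)=d_{\mathcal F}(t)$.

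A *$(k,b)$-scheme* is a pair of maps $(\kappa,\rho)$. Given a finite sample labeled by some $f\in\mathcal F$, the map $\kappa$ returns a sequence of at most $k$ of its examples and at most $b$ bits. The map $\rho$ turns these into a function $\mathcal X\to\mathbb R$. The scheme is *uniformly $\varepsilon$-approximate* if this function is always within $\varepsilon$ of every label in the sample. Its size is $k+b$.

For $\phi:\mathcal C\times\mathcal X\to[0,1]$, a *$D$-configuration* $z$ consists of points $x_1,\dots,x_D\in\mathcal X$ and elements $c_\xi\in\mathcal C$ indexed by $\xi\in\{\pm1\}^D$. With $\xi$ uniform, put
$$\mathrm{Rad}_\phi(z)=\mathbb E_\xi\,\frac1D\sum_{a=1}^D\xi_a\,\phi(c_\xi,x_a).$$
If $\mathrm{Rad}_\phi(z)<t$ for all $z$, then the class $\{\phi(c,\cdot):c\in\mathcal C\}$ has $d(t)<D$.

A graph is *chordal* if it has no induced cycle of length at least $4$. We use two standard facts about chordal graphs.

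- **(C1)** If two distinct neighbors of $x$ are joined by a walk whose inner vertices are neither equal nor adjacent to $x$, then they are adjacent.
- **(C2)** The maximal cliques of a finite chordal graph, called *bags*, can be arranged in a *clique tree*, in which the bags containing any given vertex form a subtree (Gavril, 1974). Every path between vertices on opposite sides of a tree edge meets the intersection of the two bags of that edge.

## 3 Main results

**Theorem 1 (Lower bound for regression).** For every $t\in(0,1/2)$ there is a constant $C_t$ with the following property. For all integers $k\ge2$ and $b\ge0$, there is a finite class $\mathcal F\subset[0,1]^{\mathcal X}$ on a finite domain with
$$d(t)\le\exp\!\big(C_t(\ln k)^{2/3}\big)$$
that has no uniformly $\varepsilon$-approximate $(k,b)$-scheme for any $\varepsilon<1/2$. This holds even if the scheme need only work on samples whose labels all lie in $\{0,1\}$.

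The bound on $d(t)$ does not depend on the amount $b$ of side information. Taking $k=b=\lfloor\exp((\ln d/C_t)^{3/2})\rfloor$ gives the following.

**Corollary 2.** Fix $\varepsilon\in(0,1/2)$ and $c\in(0,1]$. For all large $d$ there is a class with $d(c\varepsilon)\le d$ whose uniformly $\varepsilon$-approximate schemes all have size $d^{\Omega(\sqrt{\log d})}$. The implied constant depends only on $c\varepsilon$.

The known upper bound at fixed $\varepsilon$ and small fixed $c$ is $2^{O(d)}$. We do not determine where the truth lies between the two. Section 9 gives a single class that defeats every choice of $c$ and every polynomial.

The passage from infinite to finite classes rests on a general statement. Let $\mathcal C$ and $\mathcal X$ be inverse limits of sequences of finite sets $\mathcal C_n$ and $\mathcal X_n$ under surjections. They are compact metrizable spaces. Call a function on $\mathcal C\times\mathcal X$ *finitary* if it factors through some $\mathcal C_n\times\mathcal X_n$.

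**Theorem 3 (Finite descent).** Let $\phi:\mathcal C\times\mathcal X\to[0,1]$ be Borel, with $\mathrm{Rad}_\phi\le\gamma<t$ on all $D$-configurations. Suppose that $\phi$ agrees with a finitary $[0,1]$-valued function on a closed set $I$. Then some finitary $\psi:\mathcal C\times\mathcal X\to[0,1]$ agrees with $\phi$ on $I$ and has $\mathrm{Rad}_\psi<t$ on all $D$-configurations.

## 4 Related work

Attias et al. (2024) extended the scheme of Hanneke et al. (2019) to agnostic regression, again using the dual dimension. Kleer and Simon (2023) relate that dimension to the primal one. Aiyer et al. (2026) showed that finite $d(t)$ gives bounded schemes at every accuracy above $4t$.

Attias, Hanneke and Ramaswami (2025) reduced compression for classes of finite pseudo-dimension to the binary case, and asked whether their reductions extend to the fat-shattering dimension. By Theorem 1 and Cai et al. (2026), no extension with polynomial loss exists for uniform approximation.

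Average error behaves differently. David, Moran and Yehudayoff (2016) compress with size close to the sample complexity. For the agnostic squared loss, Zhang, Yang and Wang (2026) obtain size near-linear in the fat-shattering dimension.

The closest lower bounds concern partial classes (Alon et al., 2021) and multiclass problems (Pabbaraju, 2024). A partial class becomes real-valued if its undefined label is read as $1/2$, but the dimension is then controlled only at scales comparable to the accuracy. The entropy lower bound of Aiyer et al. (2026) also concerns such scales. Hanneke and Shaeiri (2026) proved an exponential lower bound for binary schemes whose output must belong to the class. Our reconstruction map has no such constraint.

Several of our tools come from elsewhere.

- The digraphs of Lemma 4 are due to Anbalagan et al. (2015), building on Haight (1973).
- The sampling in Lemma 6 is in the style of Clarkson (1995).
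- Finite covers are used to obtain locally tree-like complexes by Januszkiewicz and Świątkowski (2006) and Otto (2012), and tree-like profinite limits appear in Ribes and Zalesskii (1993). Brukhim et al. (2022) brought related complexes into learning theory.
- Bounding dimension by one-way messages goes back to Kremer, Nisan and Ron (1999).
- Our functions vary with the logarithm of a distance, so that doubling a radius costs little. To our recollection, this device also appears in the counterexample to entropy duality (OpenAI, 2026).

## 5 Roles and Balls

In Sections 5–8, $t$ is fixed, $k$ is sufficiently large in terms of $t$, and implied constants may depend on $t$. Smaller $k$ are covered by enlarging $C_t$. Set
$$K=\lceil12/t\rceil,\qquad R=2^K,\qquad \theta=K^{-2},$$
$$\lambda=(\ln k)^{2/3},\qquad M=\lceil e^\lambda\rceil,\qquad L=\lfloor 6\ln k/\ln M\rfloor+1.$$
Then $M^{L/2}>k^3$ and $L\ln k=O(\lambda^2)$.

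Each hard sample will have one group of examples for each *role*. An arc $w\to v$ between roles will mean that examples of role $w$ do not reveal the labels of role $v$.

**Lemma 4 (Anbalagan et al., 2015).** For all $k$ and $g$ there is a finite digraph with no directed cycle of length at most $g$ in which every set of at most $k$ vertices has a common out-neighbor.

Let $V_0$ be the vertex set of such a digraph with $g=Rk^3$. Let $V_{i+1}$ be the family of subsets of $V_i$ of size at most $k$. Define $\pi:V_{i+1}\to V_i$ as follows. For $v\in V_1$, let $\pi v$ be a common out-neighbor of the members of $v$. For $v\in V_{i+1}$ with $i\ge1$, let $\pi v=\{\pi y:y\in v\}$.

The *roles* are the elements of $V=V_R$. Write $y\in^a v$ if a chain of $a$ memberships leads from $y$ to $v$, with $\in^0$ meaning equality. For $w\in V$ and $r\in[R]$, define the ball and the closed ball
$$B(w,r)=\{v\in V:\pi^rw\in^a\pi^{r-a}v\text{ for some }1\le a\le r\},$$
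$$\bar B(w,r)=\{v\in V:\pi^rw\in^a\pi^{r-a}v\text{ for some }0\le a\le r\}.$$
We identify a ball with the pair $(r,\pi^rw)$. This pair determines both sets, and also the balls of larger radius around $w$. Write $w\to v$ if $v\in B(w,1)$.

**Lemma 5.**

- (a) Every set of at most $k$ roles has a common out-neighbor.
- (b) Balls and closed balls grow with the radius. If $y\in\bar B(w,r)$, $v\in\bar B(y,r')$ and $r+r'\le R$, then $v\in\bar B(w,r+r')$. If either hypothesis holds without the bar, so does the conclusion.
- (c) Each role lies in at most $2k^r$ closed balls of radius $r$.
- (d) The relation $v\in B(w,R)$ has no loop and no directed cycle of length at most $k^3$.

*Proof.* (a) For a set $U$ of roles, take $\{\pi w:w\in U\}$.

(b) The map $\pi$ preserves membership wherever it is defined, which gives monotonicity. If the two hypotheses hold with chain lengths $a$ and $a'$, then
$$\pi^{r+r'}w\in^a\pi^{r+r'-a}y\in^{a'}\pi^{r+r'-a-a'}v.$$

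(c) Given $v$, there are at most $1+k+\dots+k^r$ choices for $\pi^rw$.

(d) If $y\in V_i$ and $y\in y'$, then $\pi^iy\in\pi^iy'$, so the original digraph has an arc from $\pi^iy$ to $\pi^{i+1}y'$. Thus $v\in B(w,R)$ gives a walk of length between $1$ and $R$ from $\pi^Rw$ to $\pi^Rv$. ∎

A *letter* is a set of at most $k^3$ roles, and a *word* is a finite sequence of letters. A role $y\in W$ is the *apex* of the letter $W$ if $w\to y$ for every other $w\in W$. By Lemma 5(d), a letter has at most one apex.

Put a uniformly random linear order on $V$. Given a letter $W$, start from $W_0=W$ and repeat the following while $W_{i-1}\ne\emptyset$.

1. Let $S_i$ consist of the first $\min(M,|W_{i-1}|)$ elements of $W_{i-1}$.
2. Let $s_i$ be the first $s\in S_i$ with $B(s,R)\cap S_i=\emptyset$. It exists by Lemma 5(d).
3. Put $W_i=W_{i-1}\cap B(s_i,R)$.

The *core* of $W$ is $S(W)=\bigcup_iS_i$, and its set of *centers* is $C(W)=\{s_1,s_2,\dots\}$.

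**Lemma 6.**

- (a) No element of $W$ lies in $\bigcap_{s\in C(W)}B(s,R)$.
- (b) If $S(W)\subseteq T\subseteq W$, then $S(T)=S(W)$ and $C(T)=C(W)$.
- (c) $\mathbb P(|C(W)|>L)\le Lk^3e^{-\sqrt M}$.

*Proof.* Part (a) is the stopping rule. For (b), induction shows that the run on $T$ has $T_i=W_i\cap T$ and the same $S_i$ and $s_i$.

For (c), note that $W_{i-1}$ is disjoint from $S_1,\dots,S_{i-1}$, and its order is uniform given the earlier rounds. A ball containing more than an $M^{-1/2}$ fraction of $W_{i-1}$ therefore misses $S_i$ with probability at most $e^{-\sqrt M}$. Take a union bound over the possible centers in the first $L$ rounds. Outside this event each round shrinks the set by a factor of at least $\sqrt M$, and $k^3M^{-L/2}<1$. ∎

## 6 A Process on Words

The process reads a word and assigns each role a level in $[K+1]$. Roles in the letter being read must keep their levels, while the common out-neighbors of the letter must get level $1$.

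We achieve this by marking regions of roles at $K$ scales. Many marks can accumulate. We therefore place each new mark inside an enlargement of an older one, called the leader, so that forgetting the new mark costs only one level.

### 6.1 The process

For a list $A$ of balls, let $A^{+r}$ be the list with every radius increased by $r$. When used as a set, a list means the intersection of its balls; the empty list means $V$.

A *mark* is a pair $(A,E)$ of lists, and its *region* is $A\cap E$. An *item* is a mark or a single ball, and the region of a ball is the ball itself. A mark *meets* a letter $W$ if its region intersects $W$. A ball *meets* $W$ if the corresponding closed ball intersects $W$.

A *state* consists of a core $S$ and, for each scale $j\in[K]$:

- a set $\mathcal A_j$ of items, the *archive*;
- a list $Q_j$ of at most $M$ marks, the *queue*;
- two sets $F_j$ and $Z_j$ of marks, used to refill the queue.

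If $Q_j$ is nonempty, its first mark is the *leader* at scale $j$, and $\Lambda_j$ denotes the first list of that mark. The initial state has everything empty. A state is *void* if it is the initial state or if $|C(S)|>L$.

A state that is not void has a *current mark* $(A_j,E_j)$ at each scale:

- $A_j$ consists of the balls $B(s,2^{j-1})$ for $s\in C(S)$, together with $\Lambda_i^{+2^{j-1}}$ for every scale $i>j$ that has a leader;
- $E_j=\Lambda_j^{+2^{j-1}}$ if scale $j$ has a leader, and $E_j=A_j^{+2^{j-1}}$ otherwise.

Write $G_j=A_j\cap E_j$. Directly from the definition,
$$G_j\subseteq A_j^{+2^{j-1}}=G_{j+1}\qquad(j<K).\tag{1}$$

**Algorithm 1: `Read`$(W)$**

1. Declare a *renewal* if $W$ is the first letter, or $S\not\subseteq W$, or some leader does not meet $W$.
2. On a renewal from a state that is not void, do the following for each $j$. Add the current mark $(A_j,E_j)$ to $\mathcal A_j$ and $F_j$, and add it to $Q_j$ if $Q_j$ is empty.
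3. Delete from all the $\mathcal A_j,Q_j,F_j,Z_j$ every item that does not meet $W$.
4. On a renewal, set $S\leftarrow S(W)$ and *refresh* each scale $j$ whose queue is empty:
   - With probability $\theta$ set $Z_j\leftarrow F_j$, and with probability $\theta$ keep $Z_j$. Otherwise set $Z_j\leftarrow\emptyset$ and call the refresh *clearing*.
   - Set $F_j\leftarrow\emptyset$.
   - If $Z_j\ne\emptyset$, fill $Q_j$ with $M$ independent uniform draws from $Z_j$.
5. If $W$ has an apex $y$ and $y\in S$, add $B(y,2^j-1)$ to $\mathcal A_j$ for every $j$.

After $W$ is read, $S\subseteq W$ and every stored item meets $W$. The core and the leaders change only at renewals. The archives have no influence on the rest of the state.

By downward induction on $j$, the list $A_j$ has at most $2^{K-j}L$ balls, each of radius at most $R-2^{j-1}$. So all radii used are at most $R$. By Lemma 5(c), the number of possible items meeting a given letter is $\exp(O(L\ln k))$. Fix an integer $h=O(\lambda)$ such that this number is at most $M^h$.

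The *level* $\ell_\sigma(v)$ of a role $v$ in a state $\sigma$ is the least $j$ such that $v$ lies in the region of the current mark at scale $j$ or of an item of $\mathcal A_j$. It is $K+1$ if there is no such $j$. If $\sigma$ is the final state on the word $\omega$, put
$$\alpha(\omega,v)=\mathbb E\,\frac{\ell_\sigma(v)-1}{K}\in[0,1].$$
The expectation is over the order on $V$ and the refreshes. The empty word has $\alpha=1$.

### 6.2 Basic properties

Let $\delta=(k^3+1)Lk^3e^{-\sqrt M}$. Then $k\delta\to0$ as $k\to\infty$.

**Lemma 7.**

- (a) After a given nonempty word, the state is void with probability at most $\delta$.
- (b) Reading a letter that contains $v$ does not change the level of $v$.
- (c) If $w\to v$ for every $w$ in the last letter of $\omega$, then $\alpha(\omega,v)\le\delta$.
- (d) Suppose each of the distinct roles $v_1,\dots,v_n$ is the apex of some letter of $\omega$ and belongs to all later letters. With probability at least $1-n\delta$, at most one of them has final level above $1$.

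*Proof.* (a) The core was computed from some letter and is contained in all later ones. By Lemma 6(b), its centers are those of the intersection of a final segment of the word. These intersections are nested, so there are at most $k^3+1$ of them. Apply Lemma 6(c) to each.

(b) Let $v\in W$. Every item whose region contains $v$ meets $W$, so it is retained; current marks pass to the archive at a renewal. New current marks avoid $W$ by Lemma 6(a). A ball added in step 5 cannot contain $v$, since that would give $v\in B(v,R)$.

(c) We prove a little more. Suppose that the state after $W$ is not void, that $v\notin S$, and that $w\to v$ for all $w\in W\setminus\{v\}$. Then $v\in B(s,1)$ for every center $s$. Every leader meets $W$, so $v\in\Lambda_i^{+1}$ by Lemma 5(b). Hence $v\in G_1$, and $v$ has level $1$. In the situation of (c) we have $v\notin W$, so this applies, and (a) gives the claim.

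(d) Order the roles by the positions of their letters, and assume that the state is not void after any of those letters. If $v_i\notin S$ at its letter, it has level $1$ by the previous paragraph, and it keeps that level by (b). Let $i$ be the first index, if any, with $v_i\in S$ at its letter. Then $B(v_i,1)$ enters $\mathcal A_1$ and is never deleted. It contains $v_{i+1},\dots,v_n$, because each of them is the apex of a letter containing $v_i$. ∎

**Lemma 8 (Insertion).** Let $T$ be a letter of $\omega$. Inserting any block of letters that all contain $T$, immediately before or immediately after $T$, changes $\alpha(\omega,v)$ by at most $2/K$.

*Proof.* A block inserted after $T$ causes no renewal and no deletion. If one of its letters has an apex in $S$, that role is also the apex of $T$, so its balls are already stored. The state does not change.

Now fix a state, and compare reading $T$ (run 1) with reading the block and then $T$ (run 2). It suffices to couple the runs so that they end in the same state with probability at least $1-2K\theta=1-2/K$.

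*Cores.* If $T$ causes no renewal in run 1, then run 2 has none either, and the core is unchanged. Otherwise run 2 also has a renewal. Its final core was computed from a superset of $T$ and lies in $T$, so it equals $S(T)$ by Lemma 6(b).

*Balls.* Suppose that step 5 adds balls around $y$ during the block. If $y\notin T$, then every $w\in T$ has $w\to y$. By Lemma 5(b,d) these balls do not meet $T$, so they are deleted.

If $y\in T$, then $y$ is the apex of $T$ and lies in the final core. This is clear if there was no renewal, and otherwise it follows from Lemma 6(a). Run 1 therefore adds the same balls.

*Marks.* Without a renewal, both runs retain exactly the stored marks that meet $T$. With a renewal, the first renewal of each run adds the same marks in step 2. Any mark added later in run 2 was created at a superset of $T$. It does not meet $T$, so it is absent at the end. Hence the archives agree.

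Fix a scale $j$ and consider $Q_j$ after step 3 of run 1. If it is nonempty, neither run refreshes this scale, and $Q_j,F_j,Z_j$ agree at the end. If it is empty, both runs refresh the scale. Couple their first refreshes so that both are clearing with probability $1-2\theta$. In that event, run 2 subsequently places in $Q_j,F_j,Z_j$ only marks that do not meet $T$. All three are then empty at the end of both runs. A union bound over $j$ completes the proof. ∎

### 6.3 Short summaries

**Lemma 9 (Summary).** For every letter $Y$ there is a set $\mathcal S_Y$ of states, with $\ln|\mathcal S_Y|\le e^{O(\lambda)}$, such that the following holds. To a run on any word ending in $Y$, with final state $\sigma$, one can associate a state $\sigma^\circ$ satisfying:

- (a) $\sigma^\circ\in\mathcal S_Y$ with probability at least $1-1/K-\delta$;
- (b) $\ell_\sigma\le\ell_{\sigma^\circ}\le\ell_\sigma+1$;
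- (c) for every further word, the runs from $\sigma$ and $\sigma^\circ$, with the same order on $V$, can be coupled so that their final states satisfy (b) with probability at least $1-2/K$.

*Proof.* Say that one item *dominates* another if its region contains the other's region and it meets every letter that the other meets. For each $j<K$, we find a small $\mathcal A'_{j+1}\subseteq\mathcal A_{j+1}$ that contains a dominating item for every member of the final archive $\mathcal A_j$. For each such member, fix an insertion after which it was never deleted.

*One ball dominates all the balls.* Put $r=2^j-1$, and let $B(y^*,r)$ be the ball of $\mathcal A_j$ inserted earliest. Any other ball $B(y,r)$ was inserted at a letter that has apex $y$ and intersects $\bar B(y^*,r)$. Thus $y\in\bar B(y^*,r+1)$. By Lemma 5(b), $B(y^*,2r+1)$ dominates all these balls. It was inserted into $\mathcal A_{j+1}$ when $B(y^*,r)$ entered $\mathcal A_j$, and it has survived.

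*Marks are dominated through their second lists.* Let $(A,E)\in\mathcal A_j$. We claim that $E$ is the region of a mark in $\mathcal A_{j+1}$.

If there was no leader at scale $j$ when $(A,E)$ was current, then by (1) the set $E$ is the region of the scale-$(j+1)$ mark archived at the same time. That mark has survived because $E\supseteq A\cap E$.

Otherwise, by (1), $E$ is the region of the scale-$(j+1)$ mark archived together with the leader. It contains the leader's region, so it met every letter from then until just before $(A,E)$ was archived. It has met every letter since, again because $E\supseteq A\cap E$. This proves the claim.

*There are few second lists.* Divide the run into *epochs*, each closed by a refresh at scale $j$, except possibly the last. The queue is either filled at the start of an epoch, or starts empty and receives at most one mark. So the marks archived during one epoch have at most $M$ distinct second lists.

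Call a stored mark *permanent* if it meets all remaining letters of the word. Call a refresh *productive* if $F_j$ contains a permanent mark just before it. Every mark of the final $\mathcal A_j$ comes from the last epoch or from an epoch closed by a productive refresh.

Condition on the history up to a productive refresh. We show that, with probability at least $\beta=(\theta/2)^h$, fewer than $h$ further refreshes occur at this scale.

With probability $\theta$, the refresh sets $Z_j\leftarrow F_j$. This set has $n\le M^h$ marks, one of them permanent. The word is fixed, so we may order these marks by their deletion times, with permanent marks last. With probability at least $1-(1-1/M)^M\ge1/2$, the new queue contains one of the last $\lceil n/M\rceil$ marks. If another refresh then occurs, that mark has been deleted, so $|Z_j|<n/M$. The set $Z_j$ still contains a permanent mark.

With probability at least $\theta/2$, the next refresh keeps $Z_j$ and draws successfully in the same sense, and so on. After $h$ successes, a further refresh would have $1\le|Z_j|<1$, which is impossible.

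Apply this at productive refreshes number $1,h+1,2h+1,\dots$. The probability of more than $ih$ productive refreshes is at most $(1-\beta)^i$, so their expected number is at most $h/\beta$. We can therefore choose the dominating sets with
$$\mathbb E\sum_{j<K}|\mathcal A'_{j+1}|\le K\big(1+M(1+h/\beta)\big)=:\Delta=e^{O(\lambda)}.$$

*The summary.* Obtain $\sigma^\circ$ from $\sigma$ by replacing each $\mathcal A_j$ with $\mathcal A'_j$, where $\mathcal A'_1=\emptyset$, and emptying all the $F_j$ and $Z_j$. Domination gives (b).

With probability at least $1-1/K-\delta$, the core of $\sigma^\circ$ has at most $LM$ elements and its archives have at most $K\Delta$ items in total. The core lies in $Y$, the queues have at most $KM$ entries, and every item is among the at most $M^h$ that meet $Y$. Counting such states gives (a).

For (c), use the same random choices in both runs. With probability at least $1-2K\theta$, the first refresh at each scale, if there is one, is clearing. The discarded $F_j$ and $Z_j$ are then never used, so both runs produce the same current marks and archive the same new items. If an old item survives, so does any item dominating it. Thus (b) holds at the end. ∎

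## 7 The Hard Samples

### 7.1 A tower of covers

Fix an integer $m$ and a prime $q\ge5$, to be chosen below. Let $\Sigma$ be the set of triples consisting of a non-vertical line in $\mathbb F_q^2$, a sequence of $m$ points on that line, and a sequence of $m$ arbitrary points of the plane.

A *type* is a pair $(U,v)$, where $v\in V$ and $U$ is a set of at most $k$ roles with $w\to v$ for all $w\in U$.

Define a bipartite graph $\Gamma_0$. On one side are the *chambers* $c\in\Sigma^V$. On the other side, for each type $(U,v)$, there is one *panel* for each class of chambers that agree outside coordinate $v$. The panel is joined to the chambers of its class.

Given $\Gamma_n$, let $\Gamma_{n+1}$ have nodes $(u,\zeta)$, where $u$ is a node of $\Gamma_n$ and $\zeta\in\mathbb F_2^{E(\Gamma_n)}$. For each edge $e=uu'$, join $(u,\zeta)$ to $(u',\zeta+e)$. Nodes inherit their coordinates or types from $\Gamma_0$.

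At every stage, each chamber has one panel of each type. Over the chambers of a panel of type $(U,v)$, coordinate $v$ takes each value in $\Sigma$ once, and the other coordinates are constant. The construction also gives:

- **(P)** A closed walk in $\Gamma_{n+1}$ projects to a walk that uses every edge of $\Gamma_n$ an even number of times.

For a role $w$, delete from $\Gamma_n$ all panels whose type $(U,v)$ has $w\notin U\cup\{v\}$. The components that remain are the *sites* of role $w$. Each chamber $c$ lies in exactly one of them, denoted $x_w(c)$.

Let $\mathcal C_n$ be the set of chambers of $\Gamma_n$. Let $\mathcal X_n$ be the set of pairs $(x,p)$, where $x$ is a site, tagged with its role, and $p\in\mathbb F_q^2$. The *sample of $c$* contains $(x_v(c),p)$ for every role $v$ and each of the $2m$ points $p$ listed in $c_v$. The label is $1$ if $p$ lies on the line of $c_v$, and $0$ otherwise.

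**Lemma 10.** One can choose $m$ and $q$ so that, for every $n$, no $(k,b)$-scheme has error below $1/2$ on the samples of all chambers in $\mathcal C_n$.

*Proof.* Fix $P\subseteq\mathbb F_q^2$. We first bound the probability that the indicator of $P$ correctly labels the $2m$ points of a uniform element of $\Sigma$.

If $P$ has density at least $1/2$, each arbitrary point is mislabeled with probability at least $1/2-1/q\ge1/4$, independently given the line.

Otherwise, use that the points of a random line above distinct abscissae are pairwise independent. By Chebyshev's inequality, $P$ contains more than $3/4$ of the line with probability at most $4/q$. In both cases the probability of a correct labeling is at most
$$\eta=(3/4)^m+4/q.$$

A *pattern* is a sequence of at most $k$ positions in the sample, together with at most $b$ bits. There are at most $(2m|V|+1)^k2^{b+1}$ patterns. Fix one, let $U$ be the set of roles of its positions, and let $v$ be a common out-neighbor of $U$. Then $v\notin U$.

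All chambers of a panel of type $(U,v)$ produce the same message under this pattern, and they have the same site of role $v$. Thresholding the reconstruction at $1/2$ on that site gives a single set $P$. So the pattern succeeds for at most an $\eta$ fraction of each such panel, and hence of $\mathcal C_n$.

Choose $m$, and then $q$, so that $(2m|V|+1)^k2^{b+1}\eta<1$. Some chamber then has no successful pattern. ∎

### 7.2 The limit graph

The projections send chambers to chambers and sites to sites. A *limit chamber* or *limit site* is a compatible sequence of chambers or sites. From now on we omit the word "limit". Let $\mathcal C$ and $\mathcal X$ be the inverse limits of $\mathcal C_n$ and $\mathcal X_n$.

Let $\mathcal G$ be the graph whose vertices are all chambers and sites. Two distinct vertices are adjacent if they share a chamber of $\Gamma_n$ for every $n$, where a chamber is regarded as a one-node subgraph. Distinct nonadjacent vertices are disjoint subgraphs of $\Gamma_n$ for all large $n$.

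A clique has at most one chamber and at most one site of each role. The neighbors of a chamber form a clique.

A site of role $w$ *knows* coordinate $v$ if $w\ne v$ and $w\not\to v$. That coordinate is then constant on the site. A chamber knows all coordinates. Adjacent vertices that both know a coordinate agree on its value.

**Lemma 11.** The graph $\mathcal G$ is chordal. A clique of common neighbors of two distinct nonadjacent vertices consists of at most $k+1$ sites.

*Proof.* For a walk in $\Gamma_{n+1}$, call the edges used an odd number of times by its projection its *trace*. If the projected walk has distinct ends, the trace contains a path between them.

Suppose $x_1,\dots,x_r$ is an induced cycle with $r\ge4$. Choose $n$ at which all nonconsecutive members are disjoint. In $\Gamma_{n+1}$, form a closed walk that passes through $x_1,\dots,x_r$ in turn. The trace of its part in $x_2$ contains a path from $x_1$ to $x_3$, and hence an edge lying in neither. By (P), this edge is also in the trace of another part, which must be in some $x_i$ with $i\ge4$. So $x_2$ and $x_i$ intersect at stage $n$, a contradiction.

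For the second claim, let $T$ be a nonempty clique of common neighbors of $y$ and $y'$, and choose $n$ at which $y$ and $y'$ are disjoint. For each $x\in T$, take a walk in $\Gamma_{n+1}$ from $y$ to $y'$ inside $x$. Any two of these walks can be closed up inside $y$ and $y'$. By (P), their traces agree outside $y$ and $y'$.

Each trace has an edge outside $y$ and $y'$, so some edge lies in every member of $T$. If the panel of this edge has type $(U,v)$, then all members of $T$ are sites with roles in $U\cup\{v\}$. ∎

**Lemma 12.** There are only finitely many induced paths between any two vertices $c,x$ of $\mathcal G$.

*Proof.* By (C1), the possible next vertices after a given initial segment of such a path form a clique, so they are finite in number. If there were infinitely many paths, König's lemma would give an infinite induced path $c=y_0,y_1,\dots$, each initial segment of which extends to an induced path ending at $x$.

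Let $T$ be the set of vertices adjacent to infinitely many $y_i$. By (C1), each of them is adjacent to all but finitely many $y_i$, and any two of them are adjacent. Thus $T$ is finite. Choose $i$ such that $y_i$ is adjacent to all of $T$.

Extend $y_0,\dots,y_{i+2}$ to an induced path ending at $x$, and let $P$ be its part from $y_{i+2}$ onward. Then $P$ avoids $T$. So for some $j>i+3$, the vertex $y_j$ is neither on $P$ nor adjacent to it.

Extend $y_0,\dots,y_{j+1}$ to an induced path $P'$ ending at $x$. Walk from $y_{j-1}$ back to $y_{i+2}$, along $P$ to $x$, and back along $P'$ to $y_{j+1}$. By (C1) applied at $y_j$, the vertices $y_{j-1}$ and $y_{j+1}$ are adjacent, a contradiction. ∎

## 8 From Words to Functions

### 8.1 Reduced words

Consider a clique tree of a finite induced subgraph of $\mathcal G$. A path in the tree gives a word whose letters are the intersections of consecutive bags. Consecutive bags contain two nonadjacent vertices, so by Lemma 11 each letter is a set of at most $k+1$ sites. The process reads such a set through the roles of its members.

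The *reduction* $\langle\omega\rangle$ of such a word lists its inclusion-minimal letters, as sets of sites, once each and in order of appearance. Each site occupies an interval of the word. Therefore:

- **(I)** If one letter is contained in another, it is contained in every letter between them.

In particular, the last letter of $\langle\omega\rangle$ is the unique minimal letter contained in the last letter of $\omega$. The same holds for first letters.

**Lemma 13.** If $\omega=\omega_1\omega_2$, then $\langle\omega_1\rangle\langle\omega_2\rangle$ arises from $\langle\omega\rangle$ by at most one insertion of the kind in Lemma 8.

*Proof.* Assume both parts are nonempty. Let $T$ be the last letter of $\langle\omega_1\rangle$ and $T'$ the first letter of $\langle\omega_2\rangle$. By (I), if a letter of $\langle\omega_1\rangle$ contains a letter of $\langle\omega_2\rangle$, then the latter is $T'$, and the letters of $\langle\omega_1\rangle$ containing it form a final block. The symmetric statement holds for $T$.

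If $T$ and $T'$ are incomparable, the concatenation is already $\langle\omega\rangle$. If $T'\subsetneq T$, reduction removes the final block of $\langle\omega_1\rangle$ whose letters contain $T'$. If $T\subseteq T'$, it removes the initial block of $\langle\omega_2\rangle$ whose letters contain $T$. ∎

Let $c$ be a chamber and $x$ a site. By Lemma 12, some finite induced subgraph contains $c$, $x$ and all induced paths between them. In a clique tree of this subgraph, $c$ lies in a unique bag. Let $\omega(c,x)$ be the reduced word of the path from that bag to the nearest bag containing $x$. It is the empty word exactly when $c$ and $x$ are adjacent.

This word does not depend on the choices made. Indeed, suppose $c$ and $x$ are nonadjacent. Every letter of the unreduced word separates them. A set that avoids $c,x$ and contains no letter does not separate them, since choosing a site outside it from each letter gives a walk from $c$ to $x$. So the letters of $\omega(c,x)$ are exactly the minimal sets that meet the interior of every induced path from $c$ to $x$.

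Their order is determined by these paths too. If $T$ precedes $T'$, every such path meets $T$ no later than $T'$. For $y\in T\setminus T'$, minimality gives a path meeting $T$ only at $y$, and this path meets $T'$ strictly later.

### 8.2 The functions

Let $x$ have role $v$. An *informant* for $(c,x)$ is $c$ itself if $c$ and $x$ are adjacent. Otherwise it is any member of the last letter of $\omega(c,x)$ that knows coordinate $v$. All informants agree on that coordinate, and so specify one line. Define
$$\phi(c,(x,p))=\begin{cases}\alpha(\omega(c,x),v)&\text{if there is an informant and $p$ lies on its line,}\\0&\text{otherwise.}\end{cases}$$

If there is no informant, every member of the last letter has a role $w$ with $w\to v$. In that case Lemma 7(c) gives $\alpha(\omega(c,x),v)\le\delta$.

**Lemma 14.** The function $\phi$ is Borel.

*Proof.* Label each vertex by its role, or as a chamber, and by the coordinates it knows. The value of $\phi$ is determined by $p$ and by the isomorphism type of the finite labeled graph $H(c,x)$ induced on $c$, $x$ and all induced paths between them.

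Fix a finite labeled graph with two distinguished vertices. Its induced embeddings into $\mathcal G$ are defined by finitely many closed or open conditions in a compact metrizable space. The pairs $(c,x)$ that occur as images of the distinguished vertices therefore form a $\sigma$-compact set.

Among the graphs that embed at $(c,x)$ and in which every other vertex lies on an induced path between the distinguished ones, $H(c,x)$ is the largest. There are countably many isomorphism types, so the type of $H(c,x)$ is a Borel function of $(c,x)$. ∎

**Lemma 15.** For some $D=e^{O(\lambda)}$, every $D$-configuration $z$ has $\mathrm{Rad}_\phi(z)\le11.5/K$.

*Proof.* Let $D\le k$. Fix a configuration with chambers $c_\xi$ and test points $(x_a,p_a)$, and let $v_a$ be the role of $x_a$. Take a clique tree of a finite induced subgraph containing these vertices and all induced paths between them.

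We describe a short random message for each chamber $c$ of the configuration, from which most of its values can be estimated. The random order on $V$ is shared by the sender and the decoder.

*Cut bags.* Assign to each test a *home* bag containing $x_a$. There are at most $K$ *cut bags* whose removal leaves at most $D/K$ homes, counted with multiplicity, in each component. To find them, root the tree and repeatedly cut off a lowest subtree containing more than $D/K$ homes, taking its root as a cut bag.

A cut bag $N$ *serves* test $a$ for $c$ if it lies on the path from the bag of $c$ to the home of $a$. For each $c$, all but at most $D/K$ tests are served by some cut bag.

Fix a cut bag $N$. Let $N_a$ be the bag nearest to $N$ that contains $x_a$, and let $\omega_a$ be the word from $N$ to $N_a$. Let $Y\subseteq N$ consist of the test sites in $N$ and the members of the first letters of the nonempty $\omega_a$. Then $|Y|\le D(k+1)\le k^3$.

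Give test $a$ a *default label*. If some member of $N_a$ knows coordinate $v_a$, this label indicates whether $p_a$ lies on the corresponding line. Otherwise it is $0$. None of these objects depends on $c$.

*Amplitudes.* Let $\omega$ be the word from the bag of $c$ to $N$. Run the process on $\langle\omega\rangle Y$, obtaining $\sigma$ and its summary $\sigma^\circ$. For a served test, we claim that
$$\big|\alpha(\langle\omega\rangle Y\langle\omega_a\rangle,v_a)-\alpha(\omega(c,x_a),v_a)\big|\le4/K.\tag{2}$$

If $x_a\notin N$, then $\omega(c,x_a)=\langle\omega\omega_a\rangle$, and $Y$ contains the first letter of $\langle\omega_a\rangle$. By Lemma 13 the two words differ by at most two insertions, so Lemma 8 gives (2).

If $x_a\in N$, then $\omega_a$ is empty. Write $\omega=\omega'\omega''$, where $\omega''$ consists of the letters containing $x_a$. Then $\omega(c,x_a)=\langle\omega'\rangle$. By Lemma 7(b), appending $\langle\omega''\rangle Y$ does not change the level of $v_a$. Lemmas 13 and 8 again give (2).

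Let $\hat\alpha_a$ be the expected value of $(\ell(v_a)-1)/K$ after reading $\langle\omega_a\rangle$ from $\sigma^\circ$, conditional on $\sigma^\circ$ and the order on $V$. Lemma 9(c) and (2) give
$$\big|\mathbb E\hat\alpha_a-\alpha(\omega(c,x_a),v_a)\big|\le7/K.\tag{3}$$

*Labels.* Consider a served test that has an informant. Call its default label *correct* if it agrees with the informant's line. If $x_a\notin N$, the informant lies in $N_a$, so the default label is correct.

Suppose $x_a\in N$, and write $\omega=\omega'\omega''$ as above. If no letter of $\omega''$ has apex $x_a$, then each of them contains a site that knows coordinate $v_a$. Starting from the informant, consecutive such vertices share a bag, and the last lies in $N$. The default label is again correct.

Otherwise, a letter of $\omega''$ with apex $x_a$ contains a letter $T$ of $\langle\omega\rangle$. If $x_a\notin T$, then $T$ occurs in $\omega'$, and by (I) it is the last letter of $\langle\omega'\rangle$. None of its members knows coordinate $v_a$, contradicting the existence of an informant. So $x_a$ is the apex of $T$ and belongs to all later letters of $\langle\omega\rangle Y$.

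By Lemma 7(d), with probability at least $1-D\delta$, at most one test site of this last kind has level above $1$ in $\sigma$. If there is exactly one, call it *exceptional*.

*The message.* For each cut bag $N$, the message records three things.

1. The set of tests served by $N$. It is determined by which component of the tree minus $N$, if any, contains both the bag of $c$ and a home. There are at most $D+1$ possibilities.
2. The state $\sigma^\circ$, replaced by a fixed member of $\mathcal S_Y$ if it lies outside that set.
3. The exceptional site, if any, and the correct labels of its tests. Lines cut out at most $(D+1)^2$ subsets of $D$ points, so there are at most $(D+1)^3$ possibilities.

The set $\mathcal M$ of messages thus satisfies $\ln|\mathcal M|\le e^{O(\lambda)}$, uniformly in $D\le k$.

The decoder estimates a served test using the first cut bag that serves it. It multiplies $\hat\alpha_a$ by the transmitted label if the site is exceptional, and by the default label otherwise. It estimates unserved tests by $0$.

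For a served test, the expected estimate differs from $\phi(c,(x_a,p_a))$ by at most $9/K+(D+2)\delta$. The contributions are:

- $7/K$ from (3);
- $\delta$ if there is no informant;
- $1/K+D\delta$ from incorrect labels, since outside an event of probability $D\delta$ these occur only at sites of $N$ with level $1$, where $\hat\alpha_a\le1/K$ by Lemma 9(b);
- $1/K+\delta$ from replacing $\sigma^\circ$.

Including the unserved tests, the average error over $a\in[D]$ is at most $10/K+o(1)$.

For each fixed order on $V$, the estimates form at most $|\mathcal M|$ vectors in $[0,1]^D$. The standard maximal inequality for a finite set of vectors gives
$$\mathrm{Rad}_\phi(z)\le\frac{10}{K}+o(1)+\sqrt{\frac{2\ln|\mathcal M|}{D}}.$$
Take $D=\lceil e^{C\lambda}\rceil$, with $C$ large enough in terms of $t$ that the last term is at most $1/K$. For large $k$ we have $D\le k$, and the lemma follows. ∎

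### 8.3 Back to a finite class

*Proof of Theorem 3.* Let $y$ be a finitary $[0,1]$-valued function agreeing with $\phi$ on $I$. Let $\Psi$ be the convex set of all such functions. Suppose that every $\psi\in\Psi$ has $\max_z\mathrm{Rad}_\psi(z)\ge t$.

The configurations form a compact space. Among the continuous functions on it, the convex set $\{\mathrm{Rad}_\psi:\psi\in\Psi\}$ is disjoint from the open convex set $\{g:\max g<t\}$. A functional separating them is bounded above on the latter set, so it is positive. By the Riesz representation theorem, there is a probability measure $\mu$ on configurations with
$$\int\mathrm{Rad}_\psi\,d\mu\ge t\qquad\text{for all }\psi\in\Psi.$$

Let $\nu$ be the law of $(c_\xi,x_a)$ when $z\sim\mu$ and $\xi,a$ are uniform. Then
$$t\le\gamma+\|\psi-\phi\|_{L^1(\nu)}\qquad\text{for all }\psi\in\Psi.\tag{4}$$

The finite stages generate the Borel $\sigma$-algebra, so $\phi$ is an $L^1(\nu)$ limit of finitary $[0,1]$-valued functions. Let $I_n$ be the set of pairs whose image at stage $n$ is the image of a pair in $I$. Since $I$ is closed, the sets $I_n$ decrease to $I$.

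Redefining a finitary approximation to equal $y$ on $I_n$ puts it in $\Psi$ and increases its error by at most $\nu(I_n\setminus I)$, which tends to $0$. This contradicts (4). ∎

*Proof of Theorem 1.* Let $I$ be the closed set of pairs $(c,(x,p))$ with $c$ adjacent to $x$. On $I$, the function $\phi$ indicates whether $p$ lies on the line of $c_v$, where $v$ is the role of $x$. That indicator is finitary.

Since $11.5/K<t$, Lemmas 14 and 15 allow us to apply Theorem 3. Let the resulting $\psi$ factor through stage $n$, and put
$$\mathcal F=\{\psi(c,\cdot):c\in\mathcal C_n\}\subset[0,1]^{\mathcal X_n}.$$

Every configuration at stage $n$ lifts to the limit, so
$$d_{\mathcal F}(t)<D=\exp\!\big(O((\ln k)^{2/3})\big).$$

Every chamber of $\mathcal C_n$ lifts to a limit chamber, which is adjacent to lifts of all its sites. Hence $\psi(c,\cdot)$ realizes the sample of $c$ exactly. These samples have labels in $\{0,1\}$, and by Lemma 10 they admit no $(k,b)$-scheme of error below $1/2$. ∎

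## 9 Two consequences

One learnable class can serve as a counterexample for all constants at once.

**Corollary 16.** There is a class $\mathcal F$ on a countable domain, with $d(t)<\infty$ for every $t>0$, such that the following holds. For all $c,C>0$ there are arbitrarily small $\varepsilon>0$ for which every uniformly $\varepsilon$-approximate scheme for $\mathcal F$ has size greater than $(d(c\varepsilon)/\varepsilon)^C$.

*Proof.* For $n\ge3$, let $\mathcal F_n$ be given by Theorem 1 with $t=1/n$ and $k=b=k_n$. Choose $k_n$ so large that $k_n^{1/n}$ exceeds $d_{\mathcal F_n}(1/n)+1$, $3\cdot n!$, and the sizes of all earlier domains. On the disjoint union of the domains, let $\mathcal F$ consist of the functions $f/n!$ with $f\in\mathcal F_n$, extended by zero.

A shattered set lies in a single component, since one function must be positive on all of it. After one point is removed, it is shattered by the functions of that component. Only finitely many components matter at any fixed scale, so $d(t)$ is always finite.

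Let $\varepsilon_n=1/(3\cdot n!)$ with $n\ge3/c$. Later components have too small a range to $c\varepsilon_n$-shatter a point. Component $n$ and the earlier ones shatter at most $k_n^{1/n}$ points at that scale. Thus $d(c\varepsilon_n)/\varepsilon_n\le k_n^{2/n}$.

On the other hand, an $\varepsilon_n$-approximate scheme for $\mathcal F$ gives a $1/3$-approximate scheme for $\mathcal F_n$, so its size exceeds $k_n$. Take $n\ge2C$. ∎

The theorem also rules out rounding a real-valued class to a binary class of comparable dimension, even when all intermediate values may be rounded freely.

**Corollary 17.** For every $t\in(0,1/2)$ and all large $d$ there is a finite class $\mathcal F$ with $d(t)\le d$ and the following property. Suppose a binary class $\mathcal H$ contains, for each $f\in\mathcal F$, a function agreeing with $f$ wherever $f\in\{0,1\}$. Then $\mathcal H$ has VC-dimension $d^{\Omega(\sqrt{\log d})}$.

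*Proof.* Use Theorem 1 with $k=b=\lfloor\exp((\ln d/C_t)^{3/2})\rfloor$. By Cai et al. (2026, Theorem 1.1), a binary class of VC-dimension $n$ has an exact scheme with $O(n^2\log^2n)$ examples and $O(n\log^2n)$ bits. Such a scheme for $\mathcal H$ handles every sample of $\mathcal F$ with labels in $\{0,1\}$, so its size exceeds $k$. ∎
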